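\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\fbox{\textbf{#1}}\ }

\begin{document}

\title{The limits of Nagumo's theorem for SDEs\\ in a compact Gelfand triple}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a tangency condition of Aubin--Da Prato type decides the viability of a closed set $K\subset V$ for
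\[
dX_t=A(X_t)\,dt+B(X_t)\,dW_t ,
\]
in an infinite-dimensional Hilbert--Gelfand triple $V\subset H\subset V^*$ with compact embeddings. Suppose first that $A:V\to V^*$ is Lipschitz and strongly monotone, and that $B$ is Lipschitz on $H$. We construct one bounded closed subset of $V$, homeomorphic to the irrationals, to which every pair of coefficients is tangent and which is viable for no such equation. The example is topologically minimal: for bounded closed $\sigma$-compact sets we prove that tangency is equivalent to viability. For Lipschitz coercive drifts which are only weakly monotone, we construct a bounded closed smooth curve in $H_0^1(0,\pi)$ whose viability is not characterized by any pointwise condition on the germs of the drift. Both examples contradict a Nagumo theorem recently stated by Ciotir, Ionescu and Rotenstein. The second shows that no other choice of pointwise tangent sets can restore it.
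\end{abstract}

\section{Introduction}

\subsection{State of the art}

A set is viable for an evolution equation if solutions which start in it remain in it. Nagumo's theorem reduces this property, for ordinary differential equations, to tangency at each point of the set. Aubin and Da Prato \cite{AD} introduced the corresponding tangent sets for stochastic equations. In infinite dimensions, semilinear stochastic equations were treated by Nakayama \cite{Na} and Goreac \cite{Go}, among others. Abi Jaber and Tappe \cite{AT} recently characterized invariant sets with the Heine--Borel property, for drifts continuous on the state space and under smoothness conditions on the noise.

In the variational approach, the equation
\begin{equation}\label{eq}
dX_t=A(X_t)\,dt+B(X_t)\,dW_t
\end{equation}
involves three topologies. The drift is defined on $V$, the paths are continuous in $H$, and the velocities belong to $V^*$. For deterministic equations, Shi \cite{Shi} gave sufficient conditions for viability, and Ouhabaz \cite{Ou} and Barth\'elemy \cite{Ba} characterized the invariant closed convex subsets of $H$. Jiang and Keller \cite{JK} characterized the viable closed subsets of $H$ by a quasi-tangency condition, which is expressed through solutions of perturbed equations. For stochastic equations, Bhaskaran and Tappe \cite{BT} characterized the local invariance of finite-dimensional submanifolds.

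The closest work to ours is that of Ciotir, Ionescu and Rotenstein \cite{CIR}. Their Theorem 3.1 asserts that an arbitrary closed subset $K$ of $V$ is viable if and only if the Euler step $x+hA(x)+B(x)W_h$ from each $x\in K$ can be brought back to $K$ by small corrections. The correction of the drift is measured in $V^*$. Such a criterion would require neither a regular constraint nor any knowledge of the solutions.

\subsection{Personal contributions}

The assertion is false in that generality. A proper closed subspace of $V$ can be dense in $V^*$, and then everything is tangent to it. One might hope to repair the theorem by assuming that $K$ is bounded, or by changing the tangent sets. We show how far these two repairs can go. Throughout, the triple is Hilbertian with compact embeddings, the coefficients are autonomous, and the coefficients and constraints are nonrandom.

The first two results concern Lipschitz, strongly monotone drifts and diffusions which are Lipschitz on $H$. Tangency means that the drift correction is $o(h)$ in $V^*$ and that the centred noise correction is $o(h^{1/2})$ in $H$.

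\begin{itemize}
\item \emph{Boundedness does not suffice for any such equation} (Theorem \ref{T1}). There is a bounded closed set in $V$, homeomorphic to the irrationals, whose contingent set at every point is the whole space. None of these equations leaves it viable.

\item \emph{Every bounded counterexample contains a closed copy of the irrationals} (Theorem \ref{T2} and Corollary \ref{C1}). Indeed, tangency is equivalent to viability for all bounded closed $\sigma$-compact sets. Among topological conditions inherited by closed subsets, $\sigma$-compactness is the weakest one that works for bounded sets, and compactness is the weakest one that works without boundedness.
\end{itemize}

The third result concerns the hypotheses of \cite{CIR}, which require only weak monotonicity.

\begin{itemize}
\item \emph{Under those hypotheses there is no local criterion} (Theorem \ref{T3}). There is a bounded closed smooth curve which is not viable for a certain drift, although near each point of the curve this drift coincides with one for which the curve is viable.
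\end{itemize}

The common explanation is that a bounded closed subset of $V$ is only a $G_\delta$ subset of $H$, while tangency sees only its closure in $H$. The missing points are reached by sending a fixed amount of $V$-norm to infinite frequency. In Theorem \ref{T3} a solution does this in finite time. For strongly monotone drifts we prove that this cannot happen at any stopping time, although the noise takes values only in $H$ (Lemma \ref{L5}). A Baire category argument then shows that a tangent $\sigma$-compact set has no missing points.

Section \ref{S2} contains the assumptions and Section \ref{S3} the statements. The proofs are in Section \ref{S4}, and the hypotheses for the last example are checked in the Appendix.

\section{Framework and spaces setup}\label{S2}

Let $V\subset H$ be infinite-dimensional separable real Hilbert spaces with dense and compact embedding. The norms of $V,H,V^*$ are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$, normalized so that $|v|\le\|v\|$. We set $\|v\|=\infty$ for $v\notin V$. The scalar products of $H$ and $V$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_V$, and the duality is $\langle\cdot,\cdot\rangle$. Closed balls of $V$ are compact in $H$. A bar always denotes closure in $H$.

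Let $J:V\to V^*$ be the duality map. There is an orthonormal basis $(e_n)$ of $H$ with $Je_n=\lambda_ne_n$ and $1\le\lambda_n\uparrow\infty$. The vectors
\[
f_n=\lambda_n^{-1/2}e_n
\]
form an orthonormal basis of $V$, and $|f_n|\to0$. We write $P_N$ for the projection onto $E_N=\operatorname{span}(e_1,\dots,e_N)$.

The process $W$ is a cylindrical Wiener process on a separable Hilbert space $U$, with respect to a filtration $(\F_t)$ satisfying the usual conditions. The norm of the Hilbert--Schmidt space $L_2(U,H)$ is $\|\cdot\|_2$. We use two separate sets of assumptions.

\medskip\noindent\textbf{Hypotheses I.}
\begin{itemize}
\item[$(S_1)$] The maps $A:V\to V^*$ and $B:H\to L_2(U,H)$ are Lipschitz.
\item[$(S_2)$] (\emph{Strong monotonicity}) There are $c\ge0$ and $\theta>0$ such that
\[
\langle A(u)-A(v),u-v\rangle\le c|u-v|^2-\theta\|u-v\|^2,\qquad u,v\in V.
\]
\end{itemize}

\noindent\textbf{Hypotheses II.} Here $B=0$ and, for some $c\geq 0$ and all $u,v\in V$:
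\begin{itemize}
\item[$(W_1)$] $A:V\to V^*$ is Lipschitz and $A(0)=0$.
\item[$(W_2)$] (\emph{Weak monotonicity}) $\langle A(u)-A(v),u-v\rangle\le c|u-v|^2$.
\item[$(W_3)$] (\emph{Coercivity}) $\langle A(u),u\rangle\le|u|^2-\frac12\|u\|^2$.
\item[$(W_4)$] (\emph{Dual positivity}) If $A(u)\in H$ and $\eps>0$, then $(A(u),J^\eps u)\le0$, where $J^\eps=J(1+\eps J)^{-1}$.
\end{itemize}
Hypotheses II imply all the assumptions $(H_1)$--$(H_7)$ of \cite{CIR}, with coercivity exponent $2$.

Under either set of hypotheses, \eqref{eq} has a unique variational solution $X^x$ for each $x\in H$. Its paths are continuous in $H$, It\^o's formula holds for the square of the $H$-norm, and the solutions form a Markov family \cite[Theorems 4.2.4 and 4.2.5, Section 4.3]{PR}. Moreover, $\E\sup_{t\le T}|X^x_t|^2+\E\int_0^T\|X^x_t\|^2dt<\infty$. Under Hypotheses I, It\^o's formula and the inequalities of Burkholder--Davis--Gundy and Gronwall give the usual estimate
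\begin{equation}\label{stab}
\E\sup_{t\le T}|X^x_t-X^y_t|^2+\E\int_0^T\|X^x_t-X^y_t\|^2dt\le C_T|x-y|^2 .
\end{equation}
The family is then Feller, hence strong Markov.

\subsection{Some motivating examples}

Let $\mathcal O\subset\R^d$ be a bounded smooth domain.

\begin{example}[Equations]
On $H_0^1(\mathcal O)\subset L^2(\mathcal O)$, Hypotheses I allow $A(u)=\operatorname{div}a(\nabla u)-\beta(u)$, where $a$ and $\beta$ are Lipschitz and $a$ is strongly monotone. On $L^2(\mathcal O)\subset H^{-1}(\mathcal O)$ they allow $A(u)=\Delta\beta(u)$, where $\beta$ is Lipschitz and $\beta'\ge\theta>0$. The heat equation, $A=-J$ and $B=0$, satisfies both sets of hypotheses.
\end{example}

\begin{example}[Constraints]
Let $K\subset H_0^1(\mathcal O)$ be closed. If each $u\in K$ belongs to $H^{1+\eps}(\mathcal O)$ for some $\eps=\eps(u)>0$, then $K$ is $\sigma$-compact, by Rellich's theorem. No uniformity in $u$ is needed.
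\end{example}

\section{Main viability results}\label{S3}

Let $K$ be a nonempty closed subset of $V$.

\begin{definition}
The set $K$ is \textbf{viable} if $\PP(X_t^x\in K)=1$ for all $x\in K$ and $t\ge0$.
\end{definition}

\begin{definition}
Let $x\in K$ and $0\le\delta<\frac12$. The \textbf{contingent set} $\mathcal T_K^\delta(x)$ consists of the pairs $(\gamma,v)\in V^*\times L_2(U,H)$ for which there are $h_n\downarrow0$ and $\F_{h_n}$-measurable random variables $\alpha_n,\beta_n$ such that
\[
\E\|\alpha_n\|_*^2\to0,\qquad \E|\beta_n|^2\to0,\qquad \E\beta_n=0,
\]
and
\begin{equation}\label{tan}
Y_n:=x+h_n\gamma+vW_{h_n}+h_n\alpha_n+h_n^{1/2+\delta}\beta_n\in K\quad\text{a.s.}
\end{equation}
The \textbf{Nagumo condition} $(N_\delta)$ is that $(A(x),B(x))\in\mathcal T_K^\delta(x)$ for all $x\in K$.
\end{definition}

The scaling $\delta=0$ is that of \cite{AD}, and $\delta>0$ is used in \cite{CIR}. Clearly $(N_\delta)$ implies $(N_0)$.

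\begin{theorem}\label{T1}
There is a bounded closed set $K\subset V$, homeomorphic to the irrationals, such that for all $x\in K$ and $\gamma\in V^*$,
\[
\mathcal T^0_K(x)=V^*\times L_2(U,H)\qquad\text{and}\qquad \lim_{h\downarrow0}h^{-1}d_{V^*}(x+h\gamma,K)=0 .
\]
This set is not viable for any pair $(A,B)$ satisfying Hypotheses I.
\end{theorem}

\begin{theorem}\label{T2}
Assume Hypotheses I, and let $K$ be bounded and closed in $V$. The following are equivalent.
\begin{itemize}
\item[i)] $K$ is viable.
\item[ii)] $K$ is closed in $H$, and $(N_\delta)$ holds for every $\delta\in[0,\frac12)$.
\item[iii)] $K$ is a countable union of closed subsets of $H$, and $(N_0)$ holds.
\end{itemize}
In particular, if $K$ is also $\sigma$-compact in $V$, then viability is equivalent to $(N_\delta)$, for any fixed $\delta\in[0,\frac12)$.
\end{theorem}

Call a class $\mathcal C$ of Polish spaces \emph{hereditary} if it contains every space homeomorphic to a closed subspace of one of its members. Subsets of $V$ carry the norm topology of $V$.

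\begin{corollary}\label{C1}
Fix any pair $(A,B)$ satisfying Hypotheses I, and a hereditary class $\mathcal C$.
\begin{itemize}
\item[a)] Condition $(N_0)$ characterizes viability for all bounded closed sets $K\subset V$ in $\mathcal C$ if and only if every member of $\mathcal C$ is $\sigma$-compact.
\item[b)] It characterizes viability for all closed sets $K\subset V$ in $\mathcal C$ if and only if every member of $\mathcal C$ is compact.
\end{itemize}
If $B=0$, the same holds for each $(N_\delta)$.
\end{corollary}

The next theorem shows that strong monotonicity cannot be replaced by weak monotonicity and coercivity.

\begin{theorem}\label{T3}
Let $V=H_0^1(0,\pi)$ and $H=L^2(0,\pi)$. There are a bounded closed set $K\subset V$, which is a smoothly embedded half-line, and drifts $A,A_1,A_2,\dots$, each satisfying Hypotheses II, such that:
\begin{itemize}
\item[a)] $K$ is not viable for $A$, although $d_V(x+hA(x),K)=o(h)$ for every $x\in K$;
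\item[b)] $K$ is viable for every $A_n$;
\item[c)] every $x\in K$ has a neighbourhood in $V$ on which $A=A_n$ for some $n$.
\end{itemize}
Consequently, there are no sets $\mathcal G(x)$, $x\in K$, of germs of drifts with the following property: under Hypotheses II, $K$ is viable if and only if the germ of the drift at $x$ lies in $\mathcal G(x)$ for every $x\in K$.
\end{theorem}

The last assertion covers every condition of the form $A(x)\in T_K(x)$, however $T_K(x)$ is defined. It concerns viability for all times, as does \cite{CIR}. The curve is locally invariant in the sense of \cite{BT}.

\begin{remark}\label{R1}
Condition (iii) of \cite[Theorem 3.1]{CIR} requires \eqref{tan}, for a fixed $\delta>0$, from each time $t$ and each $K$-valued $\F_t$-measurable $x\in L^2(\Omega;V)$, with $\beta_n$ independent of $\F_t$. Suppose that $B=0$, that $A$ is bounded on $K$, and that $h^{-1}d_{V^*}(x+hA(x),K)\to0$ at each point of $K$. Then this condition holds with $\beta_n=0$. Indeed, the quotient is at most $\|A(x)\|_*$, so it tends to zero in $L^2(\Omega)$ for random $x$. A point realizing the distance up to $h^2$ can be chosen measurably from a countable dense subset of $K$.

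Thus the heat equation and the set of Theorem \ref{T1} contradict the implication (iii)$\Rightarrow$(i) of that theorem. The curve of Theorem \ref{T3} also contradicts (ii)$\Rightarrow$(i); see Remark \ref{R2}. For $B\neq0$, we claim only $(N_0)$ for the set of Theorem \ref{T1}.
\end{remark}

\section{Proofs of the main results}\label{S4}

Hypotheses I are assumed in all the lemmas. The constant $C$ may change from line to line. We begin with two facts about small times.

\begin{lemma}\label{L1}
For $x\in V$ and $X=X^x$, as $h\downarrow0$,
\[
\E\int_0^h\|X_s-x\|^2ds+\E|X_h-x-B(x)W_h|^2=o(h).
\]
In particular, $(\E X_h-x)/h\to A(x)$ in $V^*$.
\end{lemma}

\begin{proof}
Put $a=P_NA(x)$, $b=P_NB(x)$, $z_s=x+bW_s$ and $D=X-z$. By $(S_2)$,
\[
2\langle A(X),D\rangle\le2c|D|^2-\theta\|D\|^2+\theta^{-1}\|A(z)-a\|_*^2+2|a||D| .
\]
As $s\downarrow0$ we have $\E|D_s|^2\to0$ and $\E\|z_s-x\|^2\to0$. It\^o's formula for $|D|^2$ therefore gives
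\[
\limsup_{h\downarrow0}\frac1h\Big(\E|D_h|^2+\theta\,\E\int_0^h\|D_s\|^2ds\Big)\le\theta^{-1}\|A(x)-a\|_*^2+\|B(x)-b\|_2^2 .
\]
Letting $N\to\infty$ proves the first claim. The second follows because $A$ is Lipschitz.
\end{proof}

\begin{lemma}\label{L2}
Let $K$ be closed in $V$, let $z\in V$ and $r>0$, and let $x_n\to z$ in $H$. Suppose that, for all $n$ and $t$,
\[
X_t^{x_n}\in K\quad\text{a.s. on the event}\quad\Big\{\sup_{s\le t}|X_s^{x_n}-z|<r\Big\}.
\]
Then $z\in K$. In particular, a viable set satisfies $K=V\cap\overline K$.
\end{lemma}

\begin{proof}
By \eqref{stab}, along a subsequence, $X^{x_n}\to X^z$ a.s.\ in $C([0,1];H)$, and also in $V$ for almost every $(t,\omega)$ with $t\le1$. Let $\sigma>0$ be the first time at which $|X^z-z|\ge r$. Then $X^z_t\in K$ for almost every $(t,\omega)$ with $t<\sigma\wedge1$. Hence, by Lemma \ref{L1},
\[
d_V(z,K)^2\,\PP(\sigma>h)\le\frac1h\,\E\int_0^h\|X^z_t-z\|^2dt\longrightarrow0\qquad(h\downarrow0).\qedhere
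\]
\end{proof}

The construction below is a bounded variant of the classical way of making a $G_\delta$ set closed by adding coordinates \cite[Section 3.C]{Ke}. Here the added coordinates escape to infinite frequency and keep their $V$-norm. A related phenomenon is the existence of supportless convex sets in incomplete normed spaces \cite{BoT,Fo}.

\begin{proof}[Proof of Theorem \ref{T1}]\leavevmode
\step{Step I: the construction.}
Choose rationals $r_n>0$ with $\sum\lambda_nr_n^2\le1$. Write $\xi_n=(\xi,e_n)$ and set
\[
Q=\{\xi\in H:|\xi_n|\le r_n\text{ for all }n\},\qquad Q_0=\{\xi\in Q:\xi_n\notin\mathbb Q\text{ for all }n\}.
\]
The cube $Q$ is compact in $V$, and both $V$ and $H$ induce the product topology on it. The set $Q_0$ is dense in $Q$. It is a countable product of copies of the irrationals, hence homeomorphic to the irrationals.

Take smooth functions $\varphi_k$, $k\geq 1$, with compact supports in $\R\setminus\{0\}$, such that $\sum_k\varphi_k^2=1$ on $\R\setminus\{0\}$. Enumerate $\N\times\mathbb Q$ as $(j_i,q_i)_{i\ge1}$. Since $|f_n|\to0$, there are pairwise distinct indices $n(i,k)$ with
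\[
\sum_{i,k}\|\varphi_k\|_{C^3}\,|f_{n(i,k)}|\le\tfrac12 .
\]
Define
\[
\Theta(\xi)=\sum_{i,k}2^{-i}\varphi_k(\xi_{j_i}-q_i)f_{n(i,k)},\qquad\Phi(\xi)=\xi+\Theta(\xi),\qquad K=\Phi(Q_0).
\]
The map $\Theta:H\to H$ is $C^3$, and its first three derivatives are bounded by $\frac12$. Thus $\Phi$ is a bi-Lipschitz homeomorphism of $H$ and each $D\Phi(\xi)$ is invertible. In the norm of $V$,
\begin{equation}\label{third}
\|\Theta(\xi)\|^2=\sum_i4^{-i}\mathbf 1_{\{\xi_{j_i}\ne q_i\}}\le\tfrac13,
\end{equation}
with equality if and only if all the coordinates of $\xi$ are irrational.

\step{Step II: topology and non-viability.}
By \eqref{third}, $K$ is bounded in $V$. Suppose that $\xi^m\in Q_0$ and $\Phi(\xi^m)\to x$ in $V$. Along a subsequence, $\xi^m\to\xi\in Q$ in $V$. Then $\Theta(\xi^m)$ converges in $V$, and its limit in $H$ is $\Theta(\xi)$. So $\|\Theta(\xi)\|^2=\frac13$, which gives $\xi\in Q_0$ and $x\in K$. Hence $K$ is closed in $V$.

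If $\xi^m\to\xi$ in $Q_0$, then $\Theta(\xi^m)\to\Theta(\xi)$ weakly in $V$. The norms are equal, so the convergence is strong. Since $\Phi^{-1}$ is continuous on $H$, the map $\Phi:Q_0\to K$ is a homeomorphism for the norm of $V$.

Finally, $\overline K=\Phi(Q)$ is contained in $V$ and differs from $K$. By Lemma \ref{L2}, $K$ is not viable.

\step{Step III: tangency.}
Fix $x=\Phi(\xi)\in K$, $a\in E_N$ and $b\in L_2(U,E_N)$, and put $z_h=ha+bW_h$. Since $|\xi_n|<r_n$ for every $n$, there is $r>0$ such that $\xi+z\in Q$ whenever $z\in E_N$ and $|z|\le r$. From a countable dense subset of $Q_0$, select an $\F_h$-measurable $\xi^h$ with
\[
\big|\xi^h-\xi-z_h\mathbf 1_{\{|z_h|\le r\}}\big|\le h^2 .
\]
Gaussian tails give $\xi^h=\xi+z_h+O(h^2)$ in $L^2(\Omega;H)$. By Taylor's formula, in the same space,
\[
\Phi(\xi^h)=x+hD\Phi(\xi)a+D\Phi(\xi)bW_h+\tfrac12D^2\Phi(\xi)(bW_h,bW_h)+O(h^{3/2}).
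\]
The quadratic term has mean $hm_b$, where $m_b=\frac12\E D^2\Phi(\xi)(bW_1,bW_1)$. Its centred part is $O(h)$, and we take it as $h^{1/2}\beta$. We take the remainder as $h\alpha$. It follows that
\[
\big(D\Phi(\xi)a+m_b,\ D\Phi(\xi)b\big)\in\mathcal T^0_K(x).
\]
These pairs are dense in $V^*\times L_2(U,H)$: choose first $b$ and then $a$, with $N$ large.

The set $\mathcal T_K^0(x)$ is also closed. Indeed, replacing $(\gamma,v)$ by $(\gamma',v')$ in \eqref{tan} changes $\alpha_n$ by $\gamma-\gamma'$, and changes $\beta_n$ by a centred variable of $L^2$-norm $\|v-v'\|_2$. A diagonal argument applies. So $\mathcal T_K^0(x)$ is the whole space.

For $b=0$ the construction is deterministic and gives $d_{V^*}(x+h\gamma,K)=o(h)$ for a dense set of $\gamma$. This extends to all $\gamma\in V^*$, because $\gamma\mapsto h^{-1}d_{V^*}(x+h\gamma,K)$ is $1$-Lipschitz.
\end{proof}

Theorem \ref{T2} needs three more lemmas. The first says that tangency keeps a solution in $K$ until it meets the closure of the missing points. Its proof combines the squared-distance method of \cite{AD} with the ordering argument of Brezis and Browder \cite{BB}.

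\begin{lemma}\label{L3}
Let $K$ be bounded in $V$ and satisfy $(N_0)$. Let $Z$ be the closure in $H$ of $\overline K\setminus K$. For $x\in K$, put $\tau=\inf\{t\ge0:X^x_t\in Z\}$. Then, almost surely, $X^x_t\in K$ for all $t<\tau$.
\end{lemma}

\begin{proof}\leavevmode
\step{Step I: the correction is small in $H$.}
Let $y\in K$, and let $Y_n$ be given by \eqref{tan} at $y$ for the pair $(A(y),B(y))$. Write $h=h_n$. Clearly $(\E Y_n-y)/h\to A(y)$ in $V^*$. We claim that also
\begin{equation}\label{up}
\E|Y_n-y-B(y)W_h|^2=o(h).
\end{equation}
Put $b=P_NB(y)$. Then $\varrho:=h(A(y)+\alpha_n)$ equals $p+q$, where
\[
p=Y_n-y-bW_h,\qquad q=(b-B(y))W_h-h^{1/2}\beta_n .
\]
Hence $\varrho\in H$ and $|\varrho|^2\le2h\langle A(y)+\alpha_n,p\rangle+|q|^2$. The variables $p$ are bounded in $L^2(\Omega;V)$ and tend to zero in $L^2(\Omega;V^*)$. So they tend to zero weakly in $L^2(\Omega;V)$, and
\[
\limsup_n h^{-1}\E|\varrho|^2\le\|B(y)-b\|_2^2 .
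\]
Letting $N\to\infty$ proves \eqref{up}.

\step{Step II: a differential inequality.}
The set $\overline K$ is compact in $H$ and bounded in $V$. Let $g=d_H(\cdot,\overline K)^2$. Given $v\in H$, let $y\in\overline K$ be a nearest point and write $X=X^v$. It\^o's formula for $|X-y|^2$ and Hypotheses I give
\begin{equation}\label{crude}
\E g(X_h)-g(v)\le\E\int_0^h\big(M(1+|X_s|^2)-\theta\|X_s\|^2\big)ds ,
\end{equation}
with $M$ independent of $v$. Fix $m\ge1$, put $\kappa=2c+\operatorname{Lip}(B)^2$, and set
\[
F_m=\{v\in H:d_H(v,Z)\ge d_H(v,\overline K)+1/m\},\qquad\psi=\kappa g+M(1+|\cdot|^2)\mathbf 1_{H\setminus F_m},
\]
where $d_H(v,\emptyset)=\infty$. The function $\psi$ is nonnegative and lower semicontinuous. We claim that
\begin{equation}\label{dini}
\liminf_{h\downarrow0}h^{-1}\big(\E g(X^v_h)-g(v)\big)\le\psi(v),\qquad v\in H .
\end{equation}
For $v\notin F_m$ this follows from \eqref{crude}. If $v\notin V$, then $\|X_s\|\to\infty$ a.s.\ as $s\downarrow0$. The left side of \eqref{dini} is then $-\infty$, by \eqref{crude} and Fatou's lemma. If $v\in V\cap F_m$, then $y\in\overline K\setminus Z\subset K$. Step I and Lemma \ref{L1} give, for $h=h_n$,
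\begin{align*}
\E g(X_h)&\le\E|X_h-Y_n|^2\\
&=|v-y|^2+2h\langle A(v)-A(y),v-y\rangle+h\|B(v)-B(y)\|_2^2+o(h)\\
&\le(1+\kappa h)g(v)+o(h).
\end{align*}

\step{Step III: integration.}
Fix $\eps,T>0$. Let $O_h$ be the Borel set of those $w\in H$ for which
\[
\E g(X^w_h)<g(w)+\E\int_0^h(\psi(X^w_s)+\eps)\,ds .
\]
By \eqref{dini}, Fatou's lemma and continuity in $h$, each $w$ lies in $O_h$ for arbitrarily small rational $h>0$.

Consider the stopping times $\sigma\le T$ such that $\E g(X^v_\sigma)\le g(v)+\E\int_0^\sigma(\psi(X_s^v)+\eps)ds$. This family contains $0$ and is closed under increasing sequential limits. Choose in it $\sigma_{k+1}\ge\sigma_k$ with expectation within $1/k$ of the supremum over such choices. The limit $\sigma$ is then a maximal element. If $\PP(\sigma<T)>0$, there is a rational $h>0$ for which the event $\{\sigma+h\le T,\ X^v_\sigma\in O_h\}$ has positive probability. By the strong Markov property, adding $h$ to $\sigma$ on this event gives a larger member of the family. Therefore $\sigma=T$.

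Let $\eps\to0$. Since $v$ and $T$ are arbitrary, the Markov property shows that $g(X_t)-\int_0^t\psi(X_s)ds$ is a continuous supermartingale. Take $X=X^x$ and
\[
\tau_m=\inf\{t\ge0:d_H(X_t,Z)\le d_H(X_t,\overline K)+1/m\}.
\]
Optional stopping gives $\E g(X_{t\wedge\tau_m})\le\kappa\int_0^t\E g(X_{s\wedge\tau_m})ds$. By Gronwall's lemma, $X$ stays in $\overline K$ up to and including time $\tau_m$. If $t<\tau$, then $\min_{s\le t}d_H(X_s,Z)>1/m$ for some $m$, and this forces $t<\tau_m$. Thus $X_t\in\overline K\setminus Z\subset K$.
\end{proof}

The next lemma says that, before every time, there are scales on which the noise is negligible in $V$. The counting of dyadic intervals is in the spirit of the study of exceptional times of Brownian motion \cite{OT}.

\begin{lemma}\label{L4}
Let $\Psi$ be a progressively measurable process with values in a fixed compact subset of $L_2(U,H)$. Let $S$ solve $dS=-JS\,ds+\Psi\,dW$, $S_0=0$, and put $S^a_s=S_s-e^{-(s-a)J}S_a$ for $s\ge a$. Almost surely, for all $t>0$ and $\eta>0$ there are arbitrarily small $h>0$ such that, with $a=t-h$,
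\begin{equation}\label{good}
\int_a^t\|S^a_s\|^2ds\le\eta^2h,\qquad S_t^a=z_1+z_2,\quad\|z_1\|\le\eta,\quad|z_2|\le\eta\sqrt h .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eps>0$. By compactness there is $N$ such that $\Psi'=\Psi-P_N\Psi$ satisfies $\|\Psi'\|_2\le\eps$. For a deterministic interval $I=[a,b]$, let $S^I$ solve the same equation as $S$ with integrand $\mathbf 1_I\Psi'$, and put
\[
\Xi(I)=\sup_{s\ge0}|S^I_s|+\Big(\int_0^\infty\|S^I_s\|^2ds\Big)^{1/2}.
\]
This variable is $\F_b$-measurable, and $\Xi$ is subadditive for adjacent intervals.

The process $\mathcal E_s=|S_s^I|^2+2\int_a^s\|S^I_r\|^2dr$ is constant after time $b$, so $\Xi(I)^2\le4\sup_I\mathcal E$. On $I$, its drift is at most $\eps^2$, and its quadratic variation has density at most $4\eps^2\mathcal E_s$. Let $\mu(s)=[2\eps^2(s-a+|I|)]^{-1}$, so that $\mu'=-2\eps^2\mu^2$. By It\^o's formula, $\sqrt\mu\,e^{\mu\mathcal E}$ is a nonnegative supermartingale on $I$. The maximal inequality gives
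\[
\PP\big(\Xi(I)\ge r\eps|I|^{1/2}\,\big|\,\F_a\big)\le\sqrt2\,e^{-r^2/16},\qquad r>0.
\]
Hence there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{expm}
\E\big[\exp\big(\eps^{-1}|I|^{-1/2}\Xi(I)\big)\,\big|\,\F_a\big]\le C_0 .
\end{equation}

Let $T\in\N$. For $0<t\le T$, set $b_k=2^{-k}\lceil2^kt\rceil$ and $a_k=b_k-2^{1-k}$. Then $2^{-k}<t-a_k\le2^{1-k}$, so the $a_k$ increase to $t$. When $a_m\ge0$, consider the chain of consecutive intervals
\[
I_k=[a_k,a_{k+1}]\quad(m\le k<2m),\qquad I_{2m}=[a_{2m},b_{2m}].
\]
They satisfy $|I_k|\le2^{1-k}$. The chain is determined by $b_{2m}$, so for each $m$ there are at most $T4^m$ chains. Put $\Xi_k=|I_k|^{-1/2}\Xi(I_k)$ and $\Lambda=\log(8C_0)$. By successive conditioning in \eqref{expm}, a given chain violates
\begin{equation}\label{chain}
\sum_{k=m}^{2m}\Xi_k\le\Lambda\eps(m+1)
\end{equation}
with probability at most $8^{-m-1}$. By the Borel--Cantelli lemma, almost surely \eqref{chain} holds for all chains once $m$ is large. Subadditivity then gives
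\[
\sum_{k=m}^{2m}2^{k/2}\,\Xi([a_k,b_{2m}])\le\sqrt2\sum_{k=m}^{2m}\sum_{j=k}^{2m}2^{-(j-k)/2}\,\Xi_j\le5\Lambda\eps(m+1).
\]
So, for every $t\le T$ and every large $m$, some $k\in[m,2m]$ satisfies
\[
\Xi([a_k,b_{2m}])\le5\Lambda\eps\,(t-a_k)^{1/2}.
\]

On $[a_k,t]$ we have $S^{a_k}=P_NS^{a_k}+S^{[a_k,b_{2m}]}$. Since $P_NS$ is continuous in $V$, we also have $\sup_{s\in[a,t]}\|P_NS^a_s\|\to0$ as $a\uparrow t$. This proves \eqref{good} for all $\eta>5\Lambda\eps$, with $z_1=P_NS_t^a$. To conclude, let $\eps\to0$ and $T\to\infty$ along sequences.
\end{proof}

\begin{lemma}\label{L5}
Let $X$ be a solution, $\tau$ a stopping time and $R$ a constant such that, almost surely, $\|X_s\|\le R$ for all $s<\tau$. Then
\[
\liminf_{s\uparrow\tau}\|X_s-X_\tau\|=0\qquad\text{a.s. on }\{0<\tau<\infty\}.
\]
\end{lemma}

\begin{proof}
The process $\Psi_s=\mathbf 1_{\{s<\tau\}}B(X_s)$ takes values in a compact set, so Lemma \ref{L4} applies. Fix a path for which its conclusion holds and $t=\tau\in(0,\infty)$. Put $x=X_t$; then $\|x\|\le R$. The operator $A_0(u)=A(u)-cu$ satisfies $(S_2)$ with $c=0$.

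Let $0<\eta<\frac12$, and choose $p\in H$ with $\|A_0(x)-p\|_*\le\eta$. Take $h$ and $a=t-h$ as in \eqref{good}, with $h\le\eta^2$ and $h|p|^2\le1$. The constants below do not depend on $\eta$, $p$ or $h$.

We compare $X$ with the solution of the deterministic problem $u'=A_0(u)$, $u(a)=X_a$. On $[a,t]$, the function $D=X-S^a-u$ satisfies $D_a=0$ and
\[
D'=A_0(u+D)-A_0(u)+\big[A_0(X)-A_0(X-S^a)+JS^a\big]+cX .
\]
The bracket has $V^*$-norm at most $C\|S^a\|$. Hence $\frac d{ds}|D|^2+\theta\|D\|^2\le C\|S^a\|^2+C|D|$, and therefore
\begin{equation}\label{comp}
\sup_{[a,t]}|D|^2+\int_a^t\|X_s-u(s)\|^2ds\le C(\eta^2h+h^2)\le C\eta^2h .
\end{equation}
In particular $\int_a^t\|u\|^2ds\le Ch$, and so $\int_a^t\|u'\|_*^2ds\le Ch$.

Next we use the smoothing of the deterministic equation. For $0<k<h$, the quotient $w=(u(\cdot+k)-u)/k$ satisfies $\frac d{ds}|w|^2\le-2\theta\|w\|^2$ on $[a,t-k]$. Thus
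\[
\frac d{ds}\big((s-a)^2|w|^2\big)\le2(s-a)\|w\|\,\|w\|_*-2\theta(s-a)^2\|w\|^2\le\frac{\|w\|_*^2}{2\theta}.
\]
Since $\int_a^{t-k}\|w\|_*^2ds\le\int_a^t\|u'\|_*^2ds\le Ch$, the function $u$ is Lipschitz in $H$ on $[t-h/2,t]$, with $|u'|\le Ch^{-1/2}$.

Put $\tilde x=x-z_1=u(t)+D_t+z_2$. Then $\|\tilde x-x\|\le\eta$ and $\|A_0(\tilde x)-p\|_*\le C\eta$. For $s\in[t-\eta h,t]$, the Lipschitz bound, \eqref{good} and \eqref{comp} give $|u(s)-\tilde x|\le C\eta\sqrt h$. By strong monotonicity, for almost every such $s$,
\begin{align*}
\theta\|u(s)-\tilde x\|^2&\le\langle A_0(\tilde x)-p,u(s)-\tilde x\rangle+(p-u'(s),u(s)-\tilde x)\\
&\le C\eta\|u(s)-\tilde x\|+C\eta .
\end{align*}
So $\|u(s)-x\|^2\le C\eta$. Together with \eqref{comp}, this yields
\[
\frac1{\eta h}\int_{t-\eta h}^t\|X_s-x\|^2ds\le C\eta .
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]\leavevmode
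\step{Step I: $(i)\Rightarrow(ii)$.}
Since $K$ is bounded, $\overline K\subset V$. Hence $K=\overline K$ by Lemma \ref{L2}. For $x\in K$, the variable $X_h=X_h^x\in K$ has the form \eqref{tan} with
\[
\alpha=\frac1h\int_0^h(A(X_s)-A(x))\,ds,\qquad\beta=h^{-1/2-\delta}\int_0^h(B(X_s)-B(x))\,dW_s .
\]
Lemma \ref{L1} gives $\E\|\alpha\|_*^2\to0$ and $\E|X_s-x|^2=O(s)$. Hence $\E|\beta|^2=O(h^{1-2\delta})\to0$, and $\E\beta=0$.

\step{Step II: $(ii)\Rightarrow(iii)$.}
This is immediate.

\step{Step III: $(iii)\Rightarrow(i)$.}
Let $Z$ and $\tau$ be as in Lemma \ref{L3}. It suffices to prove that $Z=\emptyset$. Since $K$ is closed in $V$, Lemmas \ref{L3} and \ref{L5} show that, for every starting point in $K$,
\begin{equation}\label{hit}
X_t\in K\ \text{ for }t<\tau,\qquad X_\tau\in Z\cap K\ \text{ if }\tau<\infty,\qquad\text{a.s.}
\end{equation}

We claim that $Z\cap K$ is dense in $Z$ for the topology of $H$. Otherwise there are $z\in\overline K\setminus K$ and $r>0$ with $d_H(z,Z\cap K)\ge r$. Take $x_n\in K$ with $x_n\to z$ in $H$. By \eqref{hit}, the inequality $\sup_{s\le t}|X_s^{x_n}-z|<r$ implies $t<\tau$, and so $X_t^{x_n}\in K$. Lemma \ref{L2} gives $z\in K$, a contradiction.

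The open set $V\setminus K$ is a countable union of closed balls of $V$, and these are closed in $H$. Thus $Z\cap K$ is a dense $G_\delta$ subset of the compact metric space $(Z,|\cdot|)$. Its complement $Z\setminus K$ is dense by the definition of $Z$, and it is a $G_\delta$ set by $(iii)$. By Baire's theorem, $Z=\emptyset$.

The last assertion of the theorem follows because compact subsets of $V$ are closed in $H$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The two ``if'' parts follow from Theorem \ref{T2}.

By Hurewicz's theorem \cite[Theorem 7.10]{Ke}, a Polish space which is not $\sigma$-compact has a closed subset homeomorphic to the irrationals. If $\mathcal C$ has such a member, it therefore contains the set of Theorem \ref{T1}. That set is not viable. It satisfies $(N_0)$, and it satisfies every $(N_\delta)$ when $B=0$. This proves a).

If $\mathcal C$ has a noncompact member, it contains every countably infinite discrete space. Each open ball of $H$ contains elements of $V$ of arbitrarily large $V$-norm. So there is a set $K=\{x_n:n\in\N\}\subset V$, dense in $H$, with $\|x_{n+1}\|\ge\|x_n\|+1$. It is closed and discrete in $V$. Being dense in $V^*$, it satisfies every $(N_\delta)$ with $\beta_n=0$. By Lemma \ref{L2} it is not viable. This proves b).
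\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $\lambda_n=n^2$. We write $u=sf_1+w$ with $w\perp f_1$. The coordinate $s$ will be a clock. As it decreases to $1$, the drift rotates $w$ through higher and higher modes.

\step{Step I: the curve.}
Put $s_k=1+k^{-1/2}$ for $k\ge k_0$, where $k_0\ge32$ is fixed in the Appendix. Take a smooth nondecreasing $\phi_0:[0,1]\to[0,\pi/2]$, equal to $0$ near $0$ and to $\pi/2$ near $1$. For $s\in(s_{k+1},s_k]$, set
\[
\phi(s)=\phi_0\Big(\frac{s_k-s}{s_k-s_{k+1}}\Big),\qquad\omega(s)=-\phi'(s)\ge0,
\]
\[
\rho(s)=\cos\phi\,f_{k^4}+\sin\phi\,f_{(k+1)^4},\qquad\nu(s)=-\sin\phi\,f_{k^4}+\cos\phi\,f_{(k+1)^4}.
\]
On this interval,
\begin{equation}\label{om}
\omega\le Ck^{3/2},\qquad\omega^2+|\omega'|\le Ck^3,
\end{equation}
where $C$ depends only on $\phi_0$. The map $\rho:(1,s_{k_0}]\to V$ is smooth, $\|\rho\|=1$, and $\rho'=-\omega\nu$. Let
\[
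\Gamma(s)=sf_1+\rho(s),\qquad K=\Gamma\big((1,s_{k_0}]\big).
\]
This is a bounded smooth graph. As $s\downarrow1$, the unit vectors $\rho(s)$ tend weakly to zero, so they have no limit point in $V$. Hence $K$ is closed in $V$.

\step{Step II: the drifts.}
For $s\in(1,s_{k_0}]$ define
\begin{equation}\label{G}
G(s)w=\omega\big[(p-q)\nu-q\rho\big],\qquad p=(w,\rho)_V,\quad q=(w,\nu)_V ,
\end{equation}
and put $G(s)=0$ for all other $s$. This is a rotation combined with a damping in the direction $\nu$, and $G(s)\rho(s)=-\rho'(s)$.

Take a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. For a smooth $\zeta:\R\to[0,1]$ with compact support in $(0,\infty)$, define
\begin{equation}\label{Az}
\begin{gathered}
A_\zeta(u)=F(u)-J\mathcal N(u),\\
F(u)=\zeta(s)\big[-f_1+\chi(\|w\|)G(s)w\big],\qquad\mathcal N(u)=\Big(1-\frac{|s|}{\|w\|}\Big)_+w,
\end{gathered}
\end{equation}
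with $\mathcal N(u)=0$ when $w=0$. We prove in the Appendix that $A_\zeta$ satisfies Hypotheses II.

\step{Step III: the dynamics.}
The first coordinate of any solution satisfies $s'=-\zeta(s)$. On $K$ we have $\mathcal N=0$ and $\chi=1$, so
\[
A_\zeta(\Gamma(s))=-\zeta(s)\Gamma'(s).
\]
By uniqueness, a solution starting in $K$ equals $\Gamma(s(t))$ for as long as $s(t)>1$.

Choose $\zeta$ equal to $1$ on $[\frac12,3]$ and put $A=A_\zeta$. This drift is tangent to the curve in the norm of $V$. However, $s(t)$ reaches $1$ in finite time, and the solution is then outside $K$. This proves a).

Choose $\zeta_n$ with $\zeta_n(1)=0$ and $\zeta_n=\zeta$ on $[1+1/n,\infty)$, and put $A_n=A_{\zeta_n}$. Now $s(t)>1$ for all $t$, which proves b). Finally, $A_n=A$ on the open set $\{s>1+1/n\}$, which proves c).

If sets $\mathcal G(x)$ as in the statement existed, b) and c) would place the germ of $A$ at $x$ in $\mathcal G(x)$ for every $x\in K$. This contradicts a).
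\end{proof}

\begin{remark}\label{R2}
The drift $A$ satisfies condition (iii) of \cite[Theorem 3.1]{CIR}, by Remark \ref{R1}. It also satisfies condition (ii) there. For an $\F_t$-measurable $x=\Gamma(s)$, put $\sigma(r)=1+(s-1)e^{-r/(s-1)}$ and
\[
\alpha(t+r)=e^{-r/(s-1)}A(\Gamma(\sigma(r)))-A(x).
\]
This process is adapted, continuous and uniformly bounded in $V^*$, and $\alpha(t)=0$. Hence $\E\sup_{[t,t+h]}\|\alpha\|_*^2\to0$. Moreover, $x+\int_t^{t+h}(A(x)+\alpha(r))\,dr=\Gamma(\sigma(h))\in K$ for all $h$. This is the required representation, with $\beta=0$.
\end{remark}

\section{Appendix}

We verify Hypotheses II for the drift \eqref{Az}.

\medskip\noindent\emph{A weighted estimate.}
For $u=\sum u_nf_n$, $v=\sum v_nf_n$ in $H$ and $\ell\ge0$, put
\[
[u,v]_\ell=\sum_nm_nu_nv_n,\qquad m_n=(\ell+n^2)^{-1}.
\]
Then $[u,v]_0=(u,v)$ and $[u,v]_{1/\eps}=\eps(u,J^\eps v)$. We claim that, if $k_0$ is large enough,
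\begin{equation}\label{key}
[G(s)w,w]_\ell\le\tfrac1{25}[w,w]_\ell\qquad\text{for all }s\in\R,\ w\in V,\ \ell\ge0 .
\end{equation}

Let $s\in(s_{k+1},s_k]$, and write $m=m_{k^4}$ and $m_{(k+1)^4}=m(1-\eta)$. Then
\[
0\le\eta\le1-\Big(\frac k{k+1}\Big)^8\le\frac8k\le\frac14 .
\]
By \eqref{G}, $(Gw,w)_V=-\omega q^2$. The product of the coordinates of $Gw$ and $w$ along $f_{(k+1)^4}$ is $\omega$ times
\begin{multline*}
\big[(p-q)\cos\phi-q\sin\phi\big]\big[p\sin\phi+q\cos\phi\big]\\
=\tfrac12p^2\sin2\phi+pq\big(\cos2\phi-\tfrac12\sin2\phi\big)-q^2\big(\cos^2\phi+\tfrac12\sin2\phi\big)\ge-2|pq|-2q^2 ,
\end{multline*}
where we used $\sin2\phi\ge0$. Consequently,
\[
[Gw,w]_\ell\le m\omega\big(-q^2+2\eta|pq|+2\eta q^2\big)\le m\omega\big(-\tfrac12q^2+2\eta|pq|\big)\le2m\omega\eta^2p^2 .
\]
Now $mp^2\le\frac43[w,w]_\ell$, and $\omega\eta^2\le Ck^{-1/2}$ by \eqref{om}. This proves \eqref{key} for large $k_0$.

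\medskip\noindent$(W_1)$: \emph{Lipschitz continuity.}
The operator $G(s)$ vanishes near each $s_k$. For $s\in(s_{k+1},s_k]$, \eqref{om} and $|f_n|=1/n$ give
\[
\|G(s)\|_{V\to H}+\|G'(s)\|_{V\to H}\le Ck^{-1}.
\]
Thus $G$ is a $C^1$ map from $\R$ to the bounded operators $V\to H$, supported in $[1,2]$. It follows that $F:V\to H$ is $C^1$ with bounded derivative.

The vector $w-\mathcal N(u)$ is the projection of $w$, in $V$, onto the ball of radius $|s|$. So $\mathcal N$ is $1$-Lipschitz into $V$ in each of the variables $s$ and $w$. Finally, $A_\zeta(0)=0$ because $\zeta(0)=0$.

\medskip\noindent$(W_2)$: \emph{weak monotonicity.}
Consider a segment $r\mapsto u=sf_1+w$ in $V$, with constant velocity $\dot u=\dot sf_1+\dot w$. Let $E=\{\|w\|\ge4,\ |s|\le2\}$. When we differentiate $F$, the term containing $\chi'$ vanishes outside $E$. Using \eqref{key} with $\ell=0$, we obtain
\begin{equation}\label{dF}
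\begin{aligned}
\frac d{dr}(F(u),\dot u)&\le\zeta\chi\,(G\dot w,\dot w)+C|\dot s||\dot u|+C\mathbf 1_E\|\dot w\||\dot u|\\
&\le C|\dot u|^2+\tfrac12\mathbf 1_E\|\dot w\|^2 .
\end{aligned}
\end{equation}
The Lipschitz function $r\mapsto(\mathcal N(u),\dot w)_V$ vanishes where $\|w\|\le|s|$, so its derivative is zero almost everywhere on that set. Where $\|w\|>|s|$, put $\mu=(w,\dot w)_V/\|w\|$. Then, almost everywhere,
\[
\frac d{dr}(\mathcal N(u),\dot w)_V=\Big(1-\frac{|s|}{\|w\|}\Big)\big(\|\dot w\|^2-\mu^2\big)+\mu^2-\mu\frac{d|s|}{dr}.
\]
On $E$ we have $1-|s|/\|w\|\ge\frac12$. So in all cases
\begin{equation}\label{dN}
\frac d{dr}(\mathcal N(u),\dot w)_V\ge\tfrac12\mathbf 1_E\|\dot w\|^2-\tfrac12\dot s^2 .
\end{equation}
Subtracting \eqref{dN} from \eqref{dF} gives $\frac d{dr}\langle A_\zeta(u),\dot u\rangle\le C|\dot u|^2$. Integration along the segment proves $(W_2)$.

\medskip\noindent$(W_3)$: \emph{coercivity.}
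We have $s>0$ wherever $\zeta(s)\ne0$. Where $\chi(\|w\|)G(s)\neq0$, we have $s>1$ and $[w,w]_\ell\le25m_1$. Hence \eqref{key} gives
\begin{equation}\label{neg}
[F(u),u]_\ell=\zeta(s)\big(-m_1s+\chi(\|w\|)[G(s)w,w]_\ell\big)\le0 .
\end{equation}
Taking $\ell=0$, we find
\[
\langle A_\zeta(u),u\rangle\le-\|w\|\big(\|w\|-|s|\big)_+\le s^2-\tfrac12\|u\|^2\le|u|^2-\tfrac12\|u\|^2 .
\]

\medskip\noindent$(W_4)$: \emph{dual positivity.}
If $A_\zeta(u)\in H$, then $J\mathcal N(u)\in H$. Since $\mathcal N(u)$ is a nonnegative multiple of $w$, we have $[J\mathcal N(u),u]_\ell\ge0$. Together with \eqref{neg} for $\ell=1/\eps$, this gives $(A_\zeta(u),J^\eps u)\le0$. \qed

\end{document}
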